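# Second-Order Suboptimality Bounds for Model Predictive Control with Multiple Constraint Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear Model Predictive Control (MPC) without terminal ingredients, with a safe set imposed on the first $M$ predicted states and a larger set on the remaining $L$. The certificate of do Nascimento, Wang, Papachristodoulou and Margellos bounds the relative performance loss by a multiple of $\sigma_1^M(\delta+\sigma_2^L)$, where the $\sigma_i$ are cost decay rates and $\delta$ is the price of tightening one constraint. We replace each $\sigma_i$ by $\sigma_i\theta_i$, where $\theta_i<1$ comes from the linearization at the target.

Instead of control invariance and cost controllability, we assume local conditions at the target: smooth data, a positive definite cost Hessian, stabilizability, and convexity and minimum-phase conditions on the constraints active there. The bound holds for large $M$ and all $L$, at initial states of bounded optimal cost that have a quadratic growth property. This property always holds in strongly convex problems, and it holds for generic costs when the dynamics are locally Lipschitz.

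For an interior target and a fixed large $M$, the loss is $O((\rho^4+\epsilon)^{M+L})$ for any $\epsilon>0$, where $\rho$ is the spectral radius of the linear-quadratic regulator (LQR) closed loop. If the linearization is controllable, this exponent is exact, and it is twice the best exponent obtainable by comparison with the finite-horizon value function. Examples show that the minimum-phase and growth conditions cannot be omitted.

## I. Introduction

Model Predictive Control replaces an infinite-horizon optimal control problem by a sequence of finite ones. Suboptimality analysis measures the closed-loop performance lost in this replacement.

For schemes without terminal ingredients, the standard tool is Relaxed Dynamic Programming (RDP) [3], which compares the closed-loop cost with the finite-horizon value function. Analytical suboptimality indices under controllability assumptions were obtained in [4] and extended to general terminal costs in [5]. Recursive feasibility on sublevel sets was established in [6]. Recent work treats feasibility without terminal constraints [7], and discounting and model mismatch [8], also through decrease inequalities for value functions.

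In safety-critical control it is attractive to enforce the safe set only on the first predictions. This was studied in [2] and generalized to two constraint sets in [1]. The main result, [1, Theorem 1], is an RDP certificate explicit in both horizons. It assumes a control-invariant safe set and exponential envelopes for the optimal predictions, whose uniform verification is left open. Unless $\delta=0$, it does not approach optimality as the relaxed tail grows.

Sharper estimates are known without constraints. The interpretation of MPC as a Newton step [9] leads to losses quadratic in the value-function error for linear-quadratic problems [10], [11]. For constrained problems, the explicit bound in [10] is of first order. Kunisch and Pfeiffer [12] obtained a doubled exponent for unconstrained bilinear systems, small initial states and long sampling times. With inequality constraints, exponential decay of sensitivity has been proved under uniform regularity conditions along the trajectory and applied to receding-horizon control [13]–[15]. We borrow the Newton viewpoint and the weighted sensitivity estimates from these works. We combine them with the value-function decomposition of [1] to treat constrained, nonconvex problems far from the target.

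We obtain three results under local conditions at the target (Assumption 2).

1. We derive the envelopes of [1], uniformly for long constraint horizons, and an RDP certificate on sublevel sets. Control invariance is not needed.
2. At states with quadratic growth, we multiply both rates of [1, Theorem 1] by factors smaller than one (Theorem 1). Away from the target, the constraint sets are arbitrary compact sets and no constraint qualification is imposed.
3. We show that the new exponents cannot be improved in general, and that the hypotheses of [1] alone allow no improvement of its exponent in $M$ (Theorem 2 and Proposition 4).

The improvement concerns rates. Our multiplicative constants and minimal constraint horizon do not depend on the horizons, but we do not give them in closed form.

Section II states the problem and Section III develops the RDP bounds. Sections IV and V give upper and lower bounds on the closed-loop cost. Section VI revisits an example from [1] and Section VII concludes. Proofs are collected in the Appendix.

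## II. Problem Formulation

Consider the system $x_{n+1}=f(x_n,u_n)$ with stage cost $l$, and write $z=(x,u)$. The constraint sets are $\mathcal U\subset\mathbb R^{n_u}$ and $\mathcal X_1\subseteq\mathcal X_2\subseteq\mathcal D$, where $\mathcal D\subset\mathbb R^{n_x}$ is a closed ball centred at the origin. A trajectory $\mathbf z=(z_n)$ starts in $\mathcal D$, has inputs in $\mathcal U$, and costs $J(\mathbf z)=\sum_n l(z_n)$.

For $M,L\ge0$ and $N=M+L$, the heterogeneously constrained MPC (HC-MPC) problem is

$$
W_{M,L}(x)=\min\Big\{\sum_{n=0}^{N-1}l(z_n):\ x_0=x,\ \ x_1,\dots,x_M\in\mathcal X_1,\ \ x_{M+1},\dots,x_N\in\mathcal X_2\Big\}.\tag{1}
$$

In the notation of [1], $M=N-\tilde N+1$, $L=\tilde N-1$ and $W_{M,L}=V_N^{\tilde N}$. Let $V_\infty(x)$ be the infinite-horizon optimal cost subject to $x_n\in\mathcal X_1$ for all $n\ge1$. Infeasible problems have value $+\infty$. Then

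$$
W_{M,L}\le W_{M,L+1}\le W_{M+1,L}\le V_\infty.\tag{2}
$$

The controller applies the first input of any optimizer of (1). We denote the closed-loop trajectory from $x$ by $\hat z_k=(\hat x_k,\hat u_k)$ and its total cost by $J^{M,L}_\infty(x)$. The choice $\mathcal X_1=\mathcal X_2$ gives ordinary constrained MPC.

**Assumption 1 (Compactness and positivity).** The sets $\mathcal U,\mathcal X_1,\mathcal X_2$ are compact and contain the origin. The functions $f,l$ are continuous and vanish at the origin, and $l>0$ elsewhere on $\mathcal D\times\mathcal U$.

By compactness and Fatou's lemma, all finite optimal values are attained and $V_\infty$ is lower semicontinuous.

**Assumption 2 (Structure at the target).** Near $z=0$, the functions $f,l$ are $C^2$, with $\nabla l(0)=0$ and $H=\nabla^2l(0)\succ0$. There are a $C^2$ map $g$ into $\mathbb R^q$ with $g(0)=0$ and closed convex sets $0\in\mathcal Y_1\subseteq\mathcal Y_2$ such that, for $z$ near $0$ and $i=1,2$,

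$$
u\in\mathcal U\ \text{ and }\ f(z)\in\mathcal X_i\quad\Longleftrightarrow\quad g(z)\in\mathcal Y_i .
$$

Write $F=[A\ \ B]=f'(0)$ and $G=[G_x\ \ G_u]=g'(0)$. Then $G_u$ has full row rank, and some $K$ with $G_x+G_uK=0$ makes $A+BK$ Schur stable.

The last sentence is a minimum-phase condition: the constrained output can be held at zero while the state decays. We speak of the *interior case* when the origin is interior to $\mathcal X_1$ and $\mathcal U$. There we take $q=0$, and the condition reduces to stabilizability of $(A,B)$.

Both assumptions are in force unless stated otherwise. We fix an arbitrary $\bar V>0$ and set

$$
\mathcal R=\{x\in\mathcal X_1: V_\infty(x)\le\bar V\}.
$$

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on the horizons or, unless stated otherwise, on the initial state.

For comparison, we recall [1, Theorem 1]. It assumes that $\mathcal X_1$ is control invariant and that the selected optimizers of (1) satisfy

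$$
l(z_n)\le C_1\sigma_1^n\,l(z_0)\quad(n<M),\qquad
W_{0,j}(\tilde x_n)\le C_2\,l(z_{M-1})\sum_{i=n+1}^{n+j}\sigma_2^i\quad(j\ge1).\tag{3}
$$

Here $(\tilde x_n)$ is an optimizer of $W_{0,L}(x_M)$ or $W_{0,L+1}(x_M)$. It also assumes $W_{1,L}(x_M)\le(1+\delta)W_{0,L+1}(x_M)$. For $M\ge2$ and $L\ge1$, it concludes that $\alpha J^{M,L}_\infty\le W_{M,L}$ with

$$
\alpha=1-C_1C_2\sigma_1^{M-1}\sigma_2\Big(\delta\,\frac{1-\sigma_2^{L+1}}{1-\sigma_2}+\sigma_2^{L}\Big),\tag{4}
$$

provided $\alpha\ge0$. The certified relative loss is thus of order $\sigma_1^M(\delta+\sigma_2^L)$.

## III. Closed-Loop Bounds Based on Relaxed Dynamic Programming

### A. Decay rates

The first lemma is a standard sublevel-set estimate, as in [6].

**Lemma 1.** There is $\gamma$ such that $V_\infty(x)\le\gamma|x|^2$ near the origin. There is $\beta\in(0,1)$ such that, whenever $W_{M,L}(x)\le\bar V$, we have $W_{M,L}(x)\le C|x|^2$ and every optimizer satisfies $|z_n|^2+|x_{n+1}|^2\le C\beta^n|x|^2$. The same holds for $V_\infty$.

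Sharper rates come from linear-quadratic problems with arbitrary penalties on the constrained output. Let $Z=[I\ \ K^\top]^\top$, and let $\bar P$ solve

$$
\bar P=Z^\top HZ+(A+BK)^\top\bar P(A+BK).
$$

Given $0\preceq P_T\preceq\bar P$ and $\Lambda_0,\dots,\Lambda_{T-1}\succeq0$, define backwards

$$
H_n=H+G^\top\Lambda_nG+F^\top P_{n+1}F,\qquad x^\top P_nx=\min_{u\in\mathbb R^{n_u}} z^\top H_nz.\tag{5}
$$

Write the minimizer as $z=Z_nx$ and put $A_n=FZ_n$. Let $\mathcal N_i$ be the linear span of all normal cones of $\mathcal Y_i$, and set

$$
\theta_i^\star=\limsup_{T\to\infty}\ \sup\|A_{T-1}\cdots A_0\|^{2/T}.
$$

The supremum runs over all such $P_T$ and all $\Lambda_n\succeq0$ with range in $\mathcal N_i$. Finally, let $K_\star$ be the LQR gain for $(A,B,H)$, and let $\rho$ be the spectral radius of $A_\star=A+BK_\star$.

**Lemma 2.** Let $\Gamma=\lambda_{\max}(\bar P)/\lambda_{\min}(H)$. Then $P_n\preceq\bar P$, $\|Z_n\|^2\le\Gamma$ and $\theta_i^\star\le1-1/\Gamma<1$. If $\mathcal Y_i=\mathbb R^q$, and in particular in the interior case, then $\theta_i^\star=\rho^2$.

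From now on, fix any $\theta_i\in(\theta_i^\star,1)$ for $i=1,2$.

### B. Optimal predictions near the target

Let $i(n)=1$ for $n<M$ and $i(n)=2$ otherwise. The next two lemmas hold for some radius $r>0$ independent of the horizons.

**Lemma 3.** For $|x|\le r$ and $N\ge1$, problem (1) has a unique optimizer $\mathbf z$. It has multipliers with $p_N=0$, with $\nu_n$ normal to $\mathcal Y_{i(n)}$ at $g(z_n)$, and with

$$
\nabla l(z_n)+f'(z_n)^\top p_{n+1}+g'(z_n)^\top\nu_n=(p_n,0),\qquad |p_n|+|\nu_n|\le C\max_{j\ge n}|z_j|.\tag{6}
$$

Every trajectory $\mathbf z'$ feasible for (1) from a state $|x'|\le r$ satisfies

$$
J(\mathbf z')\ge W_{M,L}(x)+p_0^\top(x'-x)+c\sum_n|z_n'-z_n|^2.\tag{7}
$$

The optimizers of $W_{m,0}(x)$ converge stagewise to the unique optimizer $\mathbf z^*$ of $V_\infty(x)$. Every feasible infinite trajectory $\mathbf z'$ from $x$ satisfies

$$
J(\mathbf z')\ge V_\infty(x)+c\sum_n|z_n'-z_n^*|^2.\tag{8}
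$$

**Lemma 4.** Take two finite-horizon optimizers as in Lemma 3, possibly with different horizons and initial states, and let $\Delta$ denote their difference.

(a) If they have the same length, then $\max_n|\Delta p_n|\le C\max_n|\Delta z_n|$.

(b) Suppose both have at least $T$ stages and the same indices $i(n)$ for $n<T$. With $w_n=\prod_{j<n}\theta_{i(j)}^{1/2}$,

$$
|\Delta z_n|+|\Delta p_n|\le C\Big(w_n|\Delta x_0|+\frac{w_T}{w_n}|\Delta p_T|\Big),\qquad 0\le n<T.
$$

The two optimizers may have different active constraints, and strict complementarity is not required.

### C. A first-order certificate without invariance

We need the quantities of [1] only near the target.

**Definition 1.** Let $\sigma_1,\sigma_2\in(0,1)$, and let $\delta\ge0$ be a constant or a bounded function of $L$. The triple $(\sigma_1,\sigma_2,\delta)$ is *admissible* if, for all $M,L\ge1$ and all $x\in\mathcal X_1$ in a fixed neighbourhood of the origin, the optimizer of (1) satisfies

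$$
|x_M|^2\le C\sigma_1^M|x|^2,\qquad |x_N|^2\le C\sigma_1^M\sigma_2^L|x|^2,\tag{9}
$$

and $W_{1,L}(x)\le(1+\delta)W_{0,L+1}(x)$.

**Proposition 1.**

(a) The triple $(\theta_1,\theta_2,\delta)$ is admissible for some constant $\delta$. One may take $\delta=0$ if $\mathcal Y_1=\mathcal Y_2$, and in particular in the interior case.

(b) The envelopes (3) hold with $\sigma_i=\theta_i$, uniformly over $x\in\mathcal R$, $L\ge1$ and all sufficiently large $M$.

(c) Any rates in $(0,1)$ for which (3) holds on $\mathcal X_1$, uniformly in the horizons, satisfy (9).

Part (b) provides, under Assumption 2 and for long constraint horizons, the uniform verification left open in [1]. Part (c) allows the rates of [1] to be used in everything below.

**Proposition 2.** For each admissible triple there is $M_0$ such that the following holds for $M\ge M_0$ and $L\ge1$. The set $\{x\in\mathcal X_1:W_{M,L}(x)\le\bar V\}$, which contains $\mathcal R$, is invariant for the closed loop. On this set the origin is exponentially stable, uniformly in the horizons, and

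$$
\alpha J^{M,L}_\infty\le W_{M,L},\qquad \alpha=1-C\sigma_1^M(\delta+\sigma_2^L)\ge\tfrac12 .
$$

This has the same order as (4). We improve that order next.

## IV. Closed-Loop Performance Upper Bound

### A. Variation of the value-function difference

Put

$$
E_{M,L}=V_\infty-W_{M,L},\qquad \varepsilon_{M,L}^2=(\sigma_1\theta_1)^M\big(\delta+(\sigma_2\theta_2)^L\big).
$$

An RDP certificate pays for the size of $E_{M,L}$. The controller's decision, however, is affected only by how this error varies between competing successor states.

**Lemma 5.** For each admissible triple, after reducing $r$,

$$
|E_{M,L}(x)-E_{M,L}(x')|\le C\varepsilon_{M,L}\max\{|x|,|x'|\}\,|x-x'|
$$

for all $M\ge2$, $L\ge1$ and $|x|,|x'|\le r$.

### B. Explicit horizon dependence of the loss

**Definition 2.** A state $x\in\mathcal R$ is *$\kappa$-regular* if it has an infinite-horizon optimizer $\mathbf z^*$ such that every feasible infinite trajectory $\mathbf z$ from $x$ satisfies

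$$
\sup_n|x_n-x_n^*|^2\le\kappa\,\big(J(\mathbf z)-V_\infty(x)\big).
$$

It is *regular* if this holds for some finite $\kappa$.

This quadratic growth property involves neither the horizons nor $\mathcal X_2$. We need it only at the initial state.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\theta_i\in(\theta_i^\star,1)$, and let $(\sigma_1,\sigma_2,\delta)$ be admissible. There are $M_0$ and $C$, independent of $\kappa$, such that for all $M\ge M_0$, $L\ge1$ and every $\kappa$-regular $x\in\mathcal R$,

$$
J_\infty^{M,L}(x)\le\Big[1+C(1+\kappa)\,(\sigma_1\theta_1)^M\big(\delta+(\sigma_2\theta_2)^L\big)\Big]V_\infty(x).\tag{10}
$$

Both rates in (4) are thus strictly reduced. The choice $\sigma_i=\theta_i$ is always available, and it squares them. Lemma 2 and Proposition 1(a) give the following special case.

**Corollary 1.** In the interior case, for every $\theta\in(\rho^2,1)$ there are $M_0$ and $C$ such that

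$$
J_\infty^{M,L}(x)\le\big[1+C(1+\kappa)\,\theta^{2N}\big]V_\infty(x)
$$

for all $M\ge M_0$, $L\ge1$ and every $\kappa$-regular $x\in\mathcal R$.

Here a fixed number of safe-set constraints suffices for the loss to vanish at the doubled rate in the whole prediction horizon. The disappearance of $\delta$ reflects the classical fact that constraints eventually become inactive near an interior target [16].

### C. Discussion of regularity

Let $\Omega=\{x\in\mathcal D:V_\infty(x)\le v\}$, with $v>0$ so small that $|x|\le r/2$ on $\Omega$. Let $\mathcal P_d$ be the open convex set of polynomials $h(z)$ of degree at most $d$ with $0<h<1$ on $\mathcal D\times\mathcal U$. The costs

$$
l_h(z)=l(z)+\operatorname{dist}(x,\Omega)^2\,h(z),\qquad h\in\mathcal P_d,
$$

include arbitrarily small perturbations of $l$. They satisfy Assumptions 1 and 2 with the same local data.

**Proposition 3.**

(a) All states of $\mathcal X_1$ near the origin are regular, with a common $\kappa$.

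(b) If $f$ is linear, $\mathcal X_1$ and $\mathcal U$ are convex, and $l$ is strongly convex, then all states of $\mathcal R$ are regular, with a common $\kappa$.

(c) Let $f$ be locally Lipschitz and $d$ sufficiently large. Each $x\in\mathcal R$ is regular for the cost $l_h$, for Lebesgue-almost every $h\in\mathcal P_d$. Moreover, for almost every $h$, almost every $x\in\mathcal R$ is regular for $l_h$.

Part (c) covers obstacles of arbitrary shape. It is in the spirit of generic optimality conditions in nonlinear programming [17], but uses a time-invariant perturbation of an infinite-horizon cost.

## V. Closed-Loop Performance Lower Bound

### A. Exactness of the exponents

**Theorem 2.**

(a) In the interior case, let $(A,B)$ be controllable. For all sufficiently large $M$ and all $L\ge1$,

$$
\limsup_{x\to0}\frac{J^{M,L}_\infty(x)}{V_\infty(x)}\ge1+c\rho^{4N}.
$$

Moreover, every $\alpha$ with $\alpha J_\infty^{M,L}\le W_{M,L}$ near the origin satisfies $1-\alpha\ge c\rho^{2N}$.

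(b) There is a linear-quadratic problem with box constraints, satisfying Assumptions 1 and 2 with $\theta_1^\star>0$, and a state $x$, such that

$$
J^{M,L}_\infty(x)-V_\infty(x)\ge c\,(\theta_1^\star)^{2M}\qquad\text{for all }M,L\ge1 .
$$

By part (a), the exponent of Corollary 1 is exact for every controllable linearization, and when $\rho>0$ no refinement of $\alpha$ can reach it. In part (b) the target lies on the boundary of $\mathcal X_1$. There the term containing $\delta$ in (10) cannot be removed, and its exponent is exact.

### B. Role of the assumptions

**Proposition 4.**

(a) There is a strongly convex linear-quadratic problem with box constraints with the following properties for $L=2$. It satisfies the hypotheses of [1, Theorem 1] uniformly in $M$, with $\sigma_1=0.9$. It satisfies Assumptions 1 and 2, except that $A+BK$ has the eigenvalue $-1$. For some $x$ and all large even $M$,

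$$
J_\infty^{M,2}(x)-V_\infty(x)\ge\frac{2\sigma_1^M}{(3M+8)^2}.
$$

(b) There is a scalar problem in the interior case, satisfying Assumptions 1 and 2 with $\rho>0$ and with $V_\infty$ bounded on $\mathcal X_1$, such that

$$
\sup_{x\in\mathcal X_1}\big(J_\infty^{M,L}(x)-V_\infty(x)\big)\ge c\rho^{2N}\qquad\text{for all }M\ge2,\ L\ge1 .
$$

By part (a), any improvement of the exponent in $M$ needs a hypothesis beyond those of [1], and convexity is not enough. By part (b), the dependence on $\kappa$ in (10) cannot be dropped.

## VI. Numerical Example

The a priori example of [1] has $x^+=\frac32x+u$, $l=x^2+16u^2$, $\mathcal X_1=\mathcal U=[-5,5]$ and $\mathcal X_2=[-15,15]$. Its Riccati recursion is

$$
\pi_0=0,\qquad \pi_{j+1}=37-\frac{576}{16+\pi_j},
$$

with limit $\pi=(21+\sqrt{505})/2$. Hence $\rho=24/(16+\pi)\approx0.636$.

Corollary 1 and Proposition 3(b) apply uniformly on $\mathcal X_1$. They give any decay factor above $\rho^4\approx0.164$ per prediction step. The rates used in [1] are $\sigma_1\approx0.41$ and $\sigma_2=0.99$.

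For $(N,\tilde N)=(11,4)$, the explicit and implicit indices reported in [1] are $0.92$ and $0.998$. They certify relative losses of about $9\cdot10^{-2}$ and $2\cdot10^{-3}$. For these horizons the unconstrained predictions are feasible, so the closed loop is $x^+=ax$ with $a=24/(16+\pi_{10})\approx0.6373$. The true relative loss is

$$
\frac{(16+\pi)(a-\rho)^2}{\pi(1-a^2)}\approx5\cdot10^{-6},
$$

which is of the order of the square of the implicit certificate.

## VII. Conclusion

Under local smoothness, convexity and minimum-phase conditions at the target, the loss of HC-MPC at regular states decays faster than the certificate of [1] in both horizons, without control invariance. For an interior target with a controllable linearization, the exact decay factor is $\rho^4$ per prediction step, even with a fixed, sufficiently long constraint horizon. Numerically tight constants, and the rates for active constraints that violate the minimum-phase condition, remain open.

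## Appendix

Assumptions 1 and 2 give $c|z|^2\le l(z)\le C|z|^2$ and $|f(z)|\le C|z|$ on $\mathcal D\times\mathcal U$. We use these bounds freely, and we reduce $r$ finitely many times without further comment.

### A. Relaxed Dynamic Programming Proofs

#### 1) Proof of Lemma 1

Apply the implicit function theorem to $g(x,Kx+G_u^\top y)=0$, solving for $y$. This gives a feedback $u=Kx+O(|x|^2)$ along which $g=0\in\mathcal Y_1$. Near the origin it is feasible and exponentially stabilizing, which proves the first claim.

Let $S_n$ be the cost of an optimizer from stage $n$ onwards. By the principle of optimality and (2),

$$
S_n\le\min\{\bar V,V_\infty(x_n)\}\le C|x_n|^2\le Cl(z_n).
$$

Thus $S_{n+1}=S_n-l(z_n)\le\beta S_n$ for some $\beta<1$, and the remaining claims follow. ∎

#### 2) Proof of Lemma 2

Since $GZ=0$, testing (5) with $z=Zx$ gives $P_n\preceq\bar P$ by induction. As $Z_n^\top HZ_n\preceq P_n$, we get $\|Z_n\|^2\le\Gamma$.

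Along $z_n=Z_nx_n$, $x_{n+1}=A_nx_n$, the numbers $v_n=x_n^\top P_nx_n$ satisfy

$$
v_n-v_{n+1}\ge\lambda_{\min}(H)|z_n|^2\ge v_n/\Gamma .
$$

Also $|x_T|^2\le C|z_{T-1}|^2\le Cv_{T-1}$. Hence $\theta_i^\star\le1-1/\Gamma$.

If $\mathcal Y_i=\mathbb R^q$, then $\Lambda_n=0$ and (5) is the usual Riccati iteration. It converges to the stabilizing solution $\Pi\preceq\bar P$, uniformly over $0\preceq P_T\preceq\bar P$ by monotonicity. So all but a bounded number of the $A_n$ lie in any prescribed neighbourhood of $A_\star$, which gives $\theta_i^\star\le\rho^2$. The choice $P_T=\Pi$ gives equality. ∎

#### 3) Proof of Lemma 3

*Multipliers.* By Lemma 1, any optimizer has $\sum|z_n|^2\le Cr^2$. Near it, the constraints therefore read $g(z_n)\in\mathcal Y_{i(n)}$. The Jacobian of the map from the inputs to $(g(z_n))_n$ is block triangular with surjective diagonal blocks, and hence surjective. The multiplier rule [18] gives the equation in (6).

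Its input rows give $|\nu_n|\le C(|z_n|+|p_{n+1}|)$. Multiplying the equation by $Z^\top$ and using $GZ=0$ gives

$$
|p_n-(A+BK)^\top p_{n+1}|\le C|z_n|(1+|p_{n+1}|).
$$

Choose a norm in which $(A+BK)^\top$ is a contraction. For small $r$, backward induction from $p_N=0$ proves the bound in (6).

*Growth.* The multipliers are $O(r)$. So on a fixed small ball about the origin, on which the description by $g$ is valid, the functions $l+p_{n+1}^\top f+\nu_n^\top g$ are uniformly strongly convex. If $\mathbf z'$ stays in this ball, then (6) and $\nu_n^\top(g(z_n')-g(z_n))\le0$ give

$$
l(z_n')-l(z_n)+p_{n+1}^\top(x_{n+1}'-x_{n+1})\ge p_n^\top(x_n'-x_n)+c|z_n'-z_n|^2 .
$$

Summing yields (7).

If $\mathbf z'$ leaves the ball, then $J(\mathbf z')$ exceeds a positive constant independent of $r$. For small $c$ and $r$, we then have both

$$
\tfrac12J(\mathbf z')\ge2c\sum|z_n'|^2,\qquad \tfrac12J(\mathbf z')\ge W_{M,L}(x)+p_0^\top(x'-x)+2c\sum|z_n|^2,
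$$

because the last right-hand side is $O(r^2)$. Adding these proves (7) in this case too. Uniqueness follows from (7).

*Infinite horizon.* Let $\mathbf z^m$ optimize $W_{m,0}(x)$. By Lemma 1,

$$
V_\infty(x)\le W_{m,0}(x)+\gamma|x_m^m|^2\le W_{m,0}(x)+C\beta^m|x|^2.\tag{11}
$$

Applying (7) to the truncation of a feasible infinite trajectory $\mathbf z'$ gives

$$
c\sum_{n<m}|z_n'-z_n^m|^2\le J(\mathbf z')-V_\infty(x)+C\beta^m|x|^2.\tag{12}
$$

Taking $\mathbf z'$ optimal proves convergence and uniqueness. Letting $m\to\infty$ for general $\mathbf z'$ proves (8). ∎

#### 4) Proof of Lemma 4

Put $\omega_n=(\Delta z_n,\Delta p_{n+1},\Delta\nu_n)$, and let $\Delta g_n$ be the difference of the values $g(z_n)$. Given $\eta\in(0,1)$, the $C^2$ regularity and (6) imply, for small $r$,

$$
\begin{aligned}
\Delta x_{n+1}&=F\Delta z_n+O(\eta|\omega_n|),\qquad \Delta g_n=G\Delta z_n+O(\eta|\omega_n|),\\
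(\Delta p_n,0)&=H\Delta z_n+F^\top\Delta p_{n+1}+G^\top\Delta\nu_n+O(\eta|\omega_n|).
\end{aligned}\tag{13}
$$

All constants in this proof are independent of small $\eta$.

(a) The input rows of (13) give

$$
|\Delta\nu_n|\le C(|\Delta z_n|+|\Delta p_{n+1}|).\tag{14}
$$

Multiplication by $Z^\top$ then gives

$$
|\Delta p_n-(A+BK)^\top\Delta p_{n+1}|\le C|\Delta z_n|+C\eta|\Delta p_{n+1}|.
$$

Backward induction from $\Delta p_N=0$ proves the claim.

(b) We first rewrite (13) as a perturbation of the optimality system of (5). Normal cones of convex sets are monotone, so $y_n=\Delta g_n+\eta\Delta\nu_n$ satisfies $\Delta\nu_n^\top y_n\ge\eta|\Delta\nu_n|^2$. Set

$$
\Lambda_n=\frac{\Delta\nu_n\Delta\nu_n^\top}{\Delta\nu_n^\top y_n},
$$

with $\Lambda_n=0$ if $\Delta\nu_n=0$. Then $\Lambda_n\succeq0$ has range in $\mathcal N_{i(n)}$, and $\Delta\nu_n=\Lambda_ny_n$.

Since $G_u$ is surjective, changing the input part of $\Delta z_n$ by $O(\eta|\omega_n|)$ produces $\zeta_n$ with $G\zeta_n=y_n$. Run (5) with these $\Lambda_n$ and $P_T=0$, and put $s_n=\Delta p_n-P_n\Delta x_n$. Then (13) becomes

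$$
\Delta x_{n+1}=F\zeta_n+O(\eta|\omega_n|),\qquad H_n\zeta_n=(\Delta p_n,0)-t_n,\qquad t_n=F^\top s_{n+1}+O(\eta|\omega_n|).
$$

By the definition of $Z_n$, we have $H_nZ_nx=(P_nx,0)$. Multiplying the middle equation by $Z_n^\top$ gives $s_n=Z_n^\top t_n$. Its input rows, together with $H_n\succeq H$, give $|\zeta_n-Z_n\Delta x_n|\le C|t_n|$. By Lemma 2, uniformly in the $\Lambda_n$,

$$
s_n=A_n^\top s_{n+1}+O(\eta|\omega_n|),\qquad
\Delta x_{n+1}=A_n\Delta x_n+O(|s_{n+1}|+\eta|\omega_n|).\tag{15}
$$

Choose $\lambda\in(0,1)$ with $\lambda^2\theta_i>\theta_i^\star$ for both $i$. Splitting a product at the single change of $i(n)$ gives

$$
\|A_{n-1}\cdots A_m\|\le C\lambda^{n-m}\,w_n/w_m,\qquad m\le n\le T.
$$

For $\epsilon>0$, let

$$
d_n=w_n|\Delta x_0|+\frac{w_T}{w_n}|\Delta p_T|+\epsilon,\qquad \Theta=\max_{n<T}\frac{|\omega_n|}{d_n}.
$$

For $m\le n$, we have $(w_n/w_m)d_m\le d_n$ and $(w_n/w_m)d_n\le d_m$. Sum the first recursion in (15) backwards from $s_T=\Delta p_T$, and then the second forwards. The geometric series in $\lambda$ give

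$$
|s_n|+|\Delta x_n|\le C(1+\eta\Theta)d_n .
$$

The same bound follows for $\Delta p_n$, $\zeta_n$ and $\Delta z_n$, and by (14) for $\Delta\nu_n$. Therefore $\Theta\le C(1+\eta\Theta)$. Fix $\eta$ with $C\eta\le\frac12$ and let $\epsilon\to0$. ∎

#### 5) Proof of Proposition 1

(a) Compare an optimizer with the zero trajectory in Lemma 4(b), taking $T=N$. This gives

$$
|z_n|+|x_{n+1}|\le Cw_n|x|,\tag{16}
$$

and hence (9). Moreover, $W_{1,L}(x)\le\gamma|x|^2\le CW_{0,L+1}(x)$. If $\mathcal Y_1=\mathcal Y_2$, the optimizer of $W_{0,L+1}(x)$ is feasible for $W_{1,L}(x)$, so $\delta=0$ works.

(b) By Lemma 1, optimizers from $\mathcal R$ satisfy $|z_n|\le C|x|$ throughout, and $|x_n|\le r$ from some fixed time $T$ onwards. Let $M>T$. Applying (16) from $x_T$ gives the first envelope. Applying it from $x_M$ gives

$$
W_{0,j}(\tilde x_n)\le\gamma|\tilde x_n|^2\le C\theta_2^n|x_M|^2\le C\theta_2^n\,l(z_{M-1}),
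$$

which implies the second.

(c) Combine (3) with $|x_M|^2\le Cl(z_{M-1})$ and $|x_N|^2\le CW_{0,1}(x_N)$. Here $x_N$ is the final state of the optimizer of $W_{0,L}(x_M)$. ∎

#### 6) Proof of Proposition 2

Let $M\ge2$ and $|x|\le r$. The bounds (9) hold even if $x\notin\mathcal X_1$, since they can be applied from $x_1\in\mathcal X_1$ and $|x_1|\le C|x|$.

Following [1], we separate the addition of a stage from the tightening of a constraint:

$$
D_1=W_{M,L+1}(x)-W_{M,L}(x),\qquad D_2=W_{M+1,L}(x)-W_{M,L+1}(x).
$$

Let $\mathbf z$ and $\mathbf z'$ optimize $W_{M,L}(x)$ and $W_{M,L+1}(x)$. Extending $\mathbf z$ by one stage gives $D_1\le\gamma|x_N|^2$. Replacing the tail of $\mathbf z'$ by the optimizer of $W_{1,L}(x_M')$ gives $D_2\le\delta\gamma|x_M'|^2$. Hence

$$
D_1\le C\sigma_1^M\sigma_2^L|x|^2,\qquad D_2\le C\delta\sigma_1^M|x|^2.\tag{17}
$$

Now let $x\in\mathcal X_1$ with $W_{M,L}(x)\le\bar V$. By Lemma 1, there is a fixed $T\ge1$ such that every optimizer has $|x_T|\le\min\{r,C|x|\}$. Let $M\ge T+2$. From $x_1$, follow the optimizer until $x_T$ and continue with the optimizer of $W_{M-T+1,L}(x_T)$. This trajectory is feasible for $W_{M,L}(x_1)$, so (17) gives

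$$
W_{M,L}(x_1)-W_{M,L}(x)+l(z_0)\le (W_{M-T+1,L}-W_{M-T,L})(x_T)\le C\sigma_1^M(\delta+\sigma_2^L)\,l(z_0).
$$

For large $M$, this is the RDP inequality with $\alpha\ge\frac12$. It gives invariance, and summation gives the cost bound. Uniform exponential stability follows from $c|x|^2\le W_{M,L}(x)\le C|x|^2\le Cl(z_0)$. ∎

### B. Upper-Bound Proofs

#### 1) Proof of Lemma 5

Let $p,p',p''$ be the costates of $W_{M,L}(x)$, $W_{M,L+1}(x)$ and $W_{M+1,L}(x)$. Keep the notation $\mathbf z',D_1,D_2$ from the preceding proof.

The first $N$ stages of $\mathbf z'$ cost at least $W_{M,L}(x)$, so $l(z_N')\le D_1$. By (6), $|p_N'|^2\le CD_1$, while $p_N=0$. Lemma 4(b) with $T=N$ gives

$$
|p_0'-p_0|^2\le C\theta_1^M\theta_2^L\,D_1 .
$$

The optimizer $\mathbf z''$ of $W_{M+1,L}(x)$ is feasible for $W_{M,L+1}(x)$. Thus (7) gives $\sum|z_n''-z_n'|^2\le CD_2$, and Lemma 4(a) gives $|p_M''-p_M'|^2\le CD_2$. Lemma 4(b) with $T=M$ gives

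$$
|p_0''-p_0'|^2\le C\theta_1^M\,D_2 .
$$

Together with (17), these show that $|p_0''-p_0|\le C\varepsilon_{M,L}|x|$.

By (7), the value functions are convex on the ball of radius $r$, with the initial costates as subgradients. Integration along the segment from $x$ to $x'$ proves the claimed estimate for $W_{M+1,L}-W_{M,L}$ in place of $E_{M,L}$. Finally, (2) and (11) give

$$
E_{M,L}=\sum_{m\ge M}(W_{m+1,L}-W_{m,L}),
$$

and $\sum_{m\ge M}\varepsilon_{m,L}\le C\varepsilon_{M,L}$. ∎

#### 2) Proof of Theorem 1

Write $\varepsilon=\varepsilon_{M,L}$. By Proposition 2, after increasing $\beta<1$, we have $|\hat x_k|^2\le C\beta^k|x|^2$. By Lemma 1, the state predicted at time $k\le T$ for time $T$ then has squared norm at most $C\beta^T|x|^2$. The same bound holds for $x_T^*$.

Fix $T$ so that all these states lie in the ball of radius $r$. Take it large enough that, for $k\ge T$, the state $\hat x_k$ and its infinite-horizon optimal successor also lie in this ball. This choice is independent of $x$, $\kappa$ and the horizons. Increase $M_0$ to at least $T+2$.

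*The first $T$ steps.* Let $\mathbf y^0=\mathbf z^*$. For $0\le k<T$, define $\mathbf y^{k+1}$ in three pieces:

- up to time $k$, it follows the closed loop;
- from time $k$ to time $T$, it follows the prediction computed at $\hat x_k$;
- from time $T$ onwards, it is infinite-horizon optimal.

Each $\mathbf y^k$ is a feasible infinite trajectory from $x$, and its first $k$ stages are those of the closed loop. Let $\xi_k$ be its state at time $T$ and $c_k$ the cost of its first $T$ stages. Its excess cost is

$$
e_k=c_k+V_\infty(\xi_k)-V_\infty(x)\ge0,\qquad e_0=0 .
$$

Both $\mathbf y^k$ and $\mathbf y^{k+1}$ reach $\hat x_k$ by the same stages. With $m=M+k-T\ge2$, optimality of the prediction at $\hat x_k$ gives

$$
c_{k+1}+W_{m,L}(\xi_{k+1})\le c_k+W_{m,L}(\xi_k).
$$

Regularity gives $|\xi_k-x_T^*|\le\sqrt{\kappa e_k}$. Since $\varepsilon_{m,L}\le C\varepsilon$, Lemma 5 yields

$$
e_{k+1}-e_k\le E_{m,L}(\xi_{k+1})-E_{m,L}(\xi_k)\le C\varepsilon|x|\sqrt\kappa\,\big(\sqrt{e_{k+1}}+\sqrt{e_k}\big).
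$$

Therefore $\sqrt{e_{k+1}}\le\sqrt{e_k}+C\varepsilon|x|\sqrt\kappa$. As $T$ is fixed, $e_T\le C\kappa\varepsilon^2|x|^2$.

*The remaining steps.* For $k\ge T$, let

$$
a_k=l(\hat z_k)+V_\infty(\hat x_{k+1})-V_\infty(\hat x_k).
$$

Let $u^*$ be the infinite-horizon optimal input at $\hat x_k$, and put $y^*=f(\hat x_k,u^*)$. Apply (7) to the input $u^*$ followed by the optimizer of $W_{M-1,L}(y^*)$:

$$
l(\hat x_k,u^*)+W_{M-1,L}(y^*)\ge l(\hat z_k)+W_{M-1,L}(\hat x_{k+1})+c|\hat x_{k+1}-y^*|^2 .
$$

With $s=|\hat x_{k+1}-y^*|$, Lemma 5 gives

$$
a_k\le E_{M-1,L}(\hat x_{k+1})-E_{M-1,L}(y^*)-cs^2\le C\varepsilon|\hat x_k|s-cs^2\le C\varepsilon^2|\hat x_k|^2 .
$$

Since $\xi_T=\hat x_T$ and $V_\infty(\hat x_k)\to0$, we conclude that

$$
J_\infty^{M,L}(x)-V_\infty(x)=e_T+\sum_{k\ge T}a_k\le C(1+\kappa)\varepsilon^2|x|^2 .
$$

The bound $|x|^2\le CV_\infty(x)$ gives (10). ∎

#### 3) Proof of Proposition 3

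Part (a) follows from (8). For (b), the midpoint of $\mathbf z$ and $\mathbf z^*$ is feasible, so strong convexity gives

$$
V_\infty(x)\le\tfrac12\big(J(\mathbf z)+V_\infty(x)\big)-c\sum|z_n-z_n^*|^2 .
$$

For (c), put $\psi=\operatorname{dist}(\cdot,\Omega)^2$ and let $J_h$ denote the perturbed cost. The set $\Omega$ is a compact neighbourhood of the origin and is invariant under the $l$-optimal trajectories. Since $l_h\ge l$, with equality on $\Omega$, these are also the unique $l_h$-optimal trajectories from $\Omega$. Since $l_h\le Cl$, every $l_h$-optimal trajectory from $\mathcal R$ enters $\Omega$ by a time $T_0$ independent of $h$ and $x$. Take $d\ge2T_0$.

*The exceptional set.* Fix $x\in\mathcal R$, and let $\Phi(h)$ be its optimal $l_h$-cost. This is a finite concave function on $\mathcal P_d$. By Alexandrov's theorem [18], it has a second-order expansion almost everywhere. So for almost every $h$ there is $b$ such that

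$$
2\Phi(h)-\Phi(h+\chi)-\Phi(h-\chi)\le b|\chi|^2\quad\text{for all small }\chi,\tag{18}
$$

where $|\chi|$ is the Euclidean norm of the coefficients.

The optimal cost is lower semicontinuous in $x$ and continuous in $h$, and (18) can be tested on countably many $\chi$. The pairs $(h,x)$ satisfying (18) therefore form a Borel set. By Fubini's theorem, both claims follow once we show that (18) implies regularity. Constants may now depend on $h$ and $x$.

*Moments.* For a feasible trajectory of finite cost, define

$$
m(\chi)=\sum_n\psi(x_n)\chi(z_n),\qquad e=J_h(\mathbf z)-\Phi(h).
$$

The sum has finitely many nonzero terms. Let $\mathbf z^*$ be an optimizer, with functional $m^*$ and first entry time $\tau$ into $\Omega$. We have

$$
\Phi(h+\chi)\le\Phi(h)+e+m(\chi),\qquad \Phi(h-\chi)\le\Phi(h)-m^*(\chi).
$$

With (18), these give $(m^*-m)(\chi)\le e+b|\chi|^2$. Hence, for all small $e\ge0$,

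$$
\|m-m^*\|\le C\sqrt e.\tag{19}
$$

*Uniqueness.* Test (19), with $e=0$, on $\prod_{n<\tau}|z-z_n^*|^2$. It shows that every stage of any optimizer whose state is outside $\Omega$ is one of $z_0^*,\dots,z_{\tau-1}^*$. The states of these stages are distinct, since a cycle could be removed at a saving. By induction, every optimizer agrees with $\mathbf z^*$ until time $\tau$, and hence forever.

By compactness, feasible trajectories with $e\to0$ converge stagewise to $\mathbf z^*$. Their cost from stage $\tau+1$ onwards tends to $V_\infty(x_{\tau+1}^*)<v$. So for small $e$ we have $x_n\in\Omega$ for all $n>\tau$.

*Growth.* Let $s=\max_{n<\tau}|z_n-z_n^*|$, with $s=0$ if $\tau=0$. As $f$ is locally Lipschitz, $|x_\tau-x_\tau^*|\le Cs$ and $\psi(x_\tau)\le Cs^2$. For $k<\tau$, use the components of

$$
\chi_k(z)=(z-z_k^*)\prod_{n<\tau,\ n\ne k}|z-z_n^*|^2
$$

as test polynomials. Then $m^*(\chi_k)=0$, and as $e\to0$,

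$$
m(\chi_k)=(b_k+o(1))(z_k-z_k^*)+O(s^2)\qquad\text{with }b_k>0 .
$$

By (19), $s\le C\sqrt e$ for small $e$.

Let $\mathbf y$ be the tail of $\mathbf z$ from $x_\tau$, and let $\tilde{\mathbf z}$ be the $l$-optimal trajectory from $x_\tau$. Passing to the limit in Lemma 4(b) gives

$$
\sum_n|\tilde x_n-x_{\tau+n}^*|^2\le C|x_\tau-x_\tau^*|^2\le Ce .
$$

In particular, $\sum\psi(\tilde x_n)\le Ce$. Therefore

$$
J(\mathbf y)\le J_h(\mathbf y)\le J_h(\tilde{\mathbf z})+e\le V_\infty(x_\tau)+Ce .
$$

By (8), $\mathbf y$ stays within $C\sqrt e$ of $\tilde{\mathbf z}$. Altogether, $\sup_n|x_n-x_n^*|^2\le Ce$ for small $e$. For $e$ bounded away from zero, this holds because $\mathcal X_1$ is bounded. ∎

### C. Lower-Bound Proofs

Throughout, $\varphi=(1+\sqrt5)/2$. If $\pi_{j+1}=1+\pi_j/(1+\pi_j)$ and $0\le\pi_0<\varphi$, then $\pi_j\uparrow\varphi$ and

$$
\varphi-\pi_{j+1}=\frac{\varphi-\pi_j}{(1+\varphi)(1+\pi_j)}\ge\varphi^{-4}(\varphi-\pi_j).\tag{20}
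$$

#### 1) Proof of Theorem 2

(a) The case $\rho=0$ is trivial, so let $\rho>0$. Let $\Pi_j$ be the unpenalized Riccati iterates from $\Pi_0=0$. Let $K_j$ be the gain for the terminal matrix $\Pi_j$, and put $S_j=\Pi-\Pi_j$. Subtracting the optimality conditions for $K_j$ and $K_\star$ gives the standard identities

$$
(H_{uu}+B^\top\Pi_jB)(K_j-K_\star)=B^\top S_jA_\star,\qquad S_{j+1}=(A+BK_j)^\top S_jA_\star .
$$

Truncating the LQR trajectory gives $S_j\succeq(A_\star^j)^\top\Pi A_\star^j$.

By the second identity, $S_j$ has the right factor $A_\star^j$. So $S_j=S_jA_\star A_\star^{D}$ for $j\ge n_x$, where $A_\star^D$ is the Drazin inverse. By controllability, no left eigenvector of $A_\star$ annihilates $B$, and hence $\|A_\star^jB\|\ge c\rho^j$. Consequently, for $j\ge n_x$,

$$
c\rho^{2j}\le\|B^\top S_jB\|\le C\|B^\top S_jA_\star\|\le C\|K_j-K_\star\| .
$$

For fixed horizons, the dynamics and (6) agree, up to $o(|x|)$, with the nonsingular optimality system of the linear-quadratic problem. Thus $\hat u_0=K_{N-1}x+o(|x|)$. The same argument for $W_{m,0}$, combined with (12) and $m\to\infty$, gives $u_0^*=K_\star x+o(|x|)$. Applying (8) to the closed loop yields

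$$
J_\infty^{M,L}(x)-V_\infty(x)\ge c|(K_{N-1}-K_\star)x|^2-o(|x|^2),
$$

which proves the first claim.

For the second claim we may assume $\alpha>0$. Then

$$
\alpha V_\infty(x)\le W_{M,L}(x)\le V_\infty(x)-V_\infty(x_N^*).
$$

Now use $x_N^*=A_\star^Nx+o(|x|)$ and $\|A_\star^N\|\ge\rho^N$.

(b) Let $x=(a,y)$, $u=(v,w)$ and

$$
a^+=a+v+w,\qquad y^+=v,\qquad l=|x|^2+|u|^2 .
$$

Take $\mathcal U=\mathcal X_2=[-1,1]^2$ and $\mathcal X_1=[-1,1]\times[0,1]$, which is control invariant. Assumption 2 holds with $g=v$, $\mathcal Y_1=[0,\infty)$, $\mathcal Y_2=\mathbb R$ and $Kx=(0,-a)$.

*The loss.* Near the origin, $W_{0,L}=y^2+\pi_0a^2$ with $1\le\pi_0\le\frac32$. Indeed, $\pi_0=1$ for $L=1$, and the tail recursion $\pi\mapsto1+\pi/(1+\frac32\pi)$ preserves $[1,\frac32]$.

For small $a>0$, convexity and induction show that the constrained stages use $v=0$. They also give $W_{m,L}=y^2+\pi_ma^2$, with $\pi_m$ as in (20). The controller therefore applies $w=-(\pi_M-1)a$, whereas the optimal input is $w=-(\varphi-1)a$. By (8) and (20), the loss from $(a,0)$ is at least $c\varphi^{-8M}a^2$ for every $L$.

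*The rate.* It remains to show that $\theta_1^\star=\varphi^{-4}$. In (5), $P_n=2\operatorname{diag}(b_n,1)$ with $b_n\ge1$ for $n<T$. Along $x_{n+1}=A_nx_n$, put $\mu_n=b_na_n$. For $n\le T-2$, the optimality conditions read

$$
a_n=a_{n+1}+\Big(1+\frac1{2+\Lambda_n/2}\Big)\mu_{n+1},\qquad \mu_n=\mu_{n+1}+a_n .
$$

If $a_0>0$, all these terms are positive. Hence, componentwise,

$$
\begin{pmatrix}a_n\\ \mu_n\end{pmatrix}\ge\begin{pmatrix}1&1\\1&2\end{pmatrix}\begin{pmatrix}a_{n+1}\\ \mu_{n+1}\end{pmatrix}.
$$

This matrix has Perron root $\varphi^2$, and $A_nx$ does not depend on $y$. Thus $|x_T|\le C|a_{T-1}|\le C\varphi^{-2T}|a_0|$, so $\theta_1^\star\le\varphi^{-4}$. Strict inequality would contradict Theorem 1 and the loss just computed. ∎

#### 2) Proof of Proposition 4

(a) Let $x=(a,b,d,y)$, $\lambda=\sqrt{0.9}$ and

$$
a^+=\lambda a,\qquad b^+=-b+u,\qquad d^+=0,\qquad y^+=u,\qquad l=|x|^2+(u+a-d)^2 .
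$$

Take $\mathcal U=[-1,1]$, $\mathcal X_2=[-1,1]^4$ and $\mathcal X_1=\mathcal X_2\cap\{y\ge0\}$. The input $u=0$ keeps $\mathcal X_1$ invariant. Here $g=u$, which forces $K=0$, and $A$ has the eigenvalue $-1$.

*The hypotheses of [1].* From $x\in\mathcal X_2$, apply $u=|b|$ once, at the first time the second coordinate is nonnegative, and apply $u=0$ otherwise. This gives

$$
V_\infty(x)\le40a^2+6(b^2+d^2+y^2).
$$

The tail costs $S_n$ of any optimizer therefore satisfy $S_n\le6\,l(z_n)+34a_n^2$. Hence

$$
S_{n+1}\le\tfrac56S_n+6(0.9)^na_0^2 .
$$

Since $\frac56<0.9$, we get $l(z_n)\le C(0.9)^nl(z_0)$, which is the first envelope in (3). For $L=2$, the second envelope and a finite $\delta$ follow from $V_\infty(x)\le40|x|^2$ on $\mathcal X_2$.

*The loss.* Start at $x=(1,0,1,0)$ with $M$ even, and for the moment keep only the constraints $u_0,\dots,u_{M-1}\ge0$. Minimizing over the two tail inputs leaves, up to a constant,

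$$
2u_0^2+\sum_{n=1}^{M-1}\big(2u_n^2+2\lambda^nu_n+b_n^2\big)+\tfrac53b_M^2+\tfrac23\lambda^Mb_M .
$$

Consider $u_0=s:=\lambda^M/(3M+8)$ and $u_1=\dots=u_{M-1}=0$, so that $b_n=(-1)^{n-1}s$. The derivative in $u_0$ vanishes. For $1\le n<M$, the derivative in $u_n$ is

$$
2\lambda^n+(-1)^n\Big[\big(2(M-n-1)+\tfrac{10}3\big)s-\tfrac23\lambda^M\Big].
$$

It is positive, because the bracket has modulus at most $\frac23\lambda^M$. So this point is the unique minimizer. For large $M$, the resulting trajectory also satisfies the box constraints, and thus $\hat u_0=s$.

In the infinite-horizon problem all inputs are nonnegative, and $u\equiv0$ minimizes every term of the cost. Any feasible trajectory with first input $s$ costs at least $2s^2$ more, which is the stated bound.

(b) Take $x^+=x+u$, $l=x^2+u^2$, $\mathcal X_1=[-1,1]\cup[2,4]$ and $\mathcal U=\mathcal X_2=[-4,4]$. Then $\rho=\varphi^{-2}$. Let $\pi_j$ be as in (20), with $\pi_0=0$.

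Dropping the constraints gives $W_{M-1,L}(y)\ge\pi_{N-1}y^2$ and $V_\infty(y)\ge\varphi y^2$. Equality holds at $y=1$ and $y=2$, since the unconstrained optimizers from these points move into $[0,1]$ and remain there. Start at

$$
x=\tfrac32\Big(1+\tfrac12(\varphi+\pi_{N-1})\Big)\in[2,4].
$$

The parabola $(y-x)^2+\pi y^2$ has its vertex in $(\frac32,2)$ for $\pi=\pi_{N-1}$, and in $(1,\frac32)$ for $\pi=\varphi$. The controller therefore moves to $2$, while the optimal successor is $1$. By (20), the loss is at least

$$
(2-x)^2-(1-x)^2+3\varphi=\tfrac32(\varphi-\pi_{N-1})\ge c\rho^{2N}.\qquad∎
$$
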